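\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newenvironment{pf}{\noindent{\bf Proof.}\enspace}{\hfill$\square$\medskip}
\def\1{\mathbf{1}}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\BB{\mathbb{B}}
\def\HH{\mathbb{H}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On continuous linear transformations and goodness-of-fit tests for perturbed dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution free tests of a parametric hypothesis are obtained by transforming a Gaussian limit into a Wiener process. We prove that the transformation can be chosen linear and bounded in the uniform norm, for any number of parameters, any estimator and arbitrary square integrable score functions. A bounded transformation exists for every square integrable kernel, and this Hilbert--Schmidt condition cannot be replaced by a larger Schatten class. The proof shows that two equivalent non-degenerate centered Gaussian measures on a separable Banach space are related by a linear homeomorphism. For perturbed dynamical systems we obtain asymptotically distribution free tests which require only weak convergence of the noise.
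\end{abstract}

\section{Introduction}

This work concerns asymptotically distribution free (ADF) goodness-of-fit tests for a dynamical system with small noise, when the trend under the null hypothesis contains an unknown parameter.

The difficulty is already present for i.i.d. observations. Once a parameter is estimated, the limit of the empirical process is a Brownian bridge minus a term depending on the model and on the estimator (Durbin \cite{Du}). For a diffusion with small noise and a scalar parameter, the corresponding limit is
\begin{equation}\label{U1}
U(t)=W(t)-\int_0^1g(r)\,\dd W(r)\int_0^th(s)\,\dd s,\qquad 0\le t\le1 .
\end{equation}
Here $W$ is a Wiener process, $h$ is the score function and $g$ describes the estimator. One looks for a linear transformation $L$ such that $L[U]$ is a Wiener process.

The first solution is the martingale transformation of Khmaladze \cite{Kh81}. It was applied to diffusions with the maximum likelihood estimator (MLE), for which $g=h$, by Kleptsyna and Kutoyants \cite{KK14} and by Kutoyants \cite{Kut15}. Khmaladze and Koul \cite{KhK04,KhK09} use it with general estimators and with degenerate information matrices. A second solution, which leads to a standard bridge, is the unitary transformation of Khmaladze \cite{Kh16}; see Can, Khmaladze and Laeven \cite{CKL} for a recent development.

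Ben Abdeddaiem \cite{BA} studied the minimum distance estimator (MDE), for which $g\ne h$. Theorem 1 of \cite{BA} transforms \eqref{U1} into a Wiener process when $g$ and $h$ are scalar and continuous and a certain polynomial in $g$, $h$ and their integrals is positive. Vector functions, which are needed in the i.i.d. problem, are left aside there.

All these methods use the stochastic integral of $h$ with respect to the data, in the transformation or in the estimator. This integral is continuous in the uniform norm only if $h$ has bounded variation. Weak convergence of the data therefore does not imply convergence of the test process. One has to assume bounded variation (see, e.g., assumption A4 in \cite{CKL}) or use the probabilistic structure of the particular model. Section 6 gives an example in which an arbitrarily small uniform error raises the size of the test to one.

The theory of Gaussian measures has the same limitation. A centered Gaussian process whose law is equivalent to Wiener measure can be transformed into a Wiener process (Shepp \cite{Sh}, Hitsuda \cite{Hi}; see also \cite[Chapter 6]{Bo}), but by a measurable linear map defined almost everywhere. The classical continuous transformations have kernels of bounded variation \cite{Va}. In the $L^2$ norm one can work with principal components \cite{DKT}, a tool which is not available in the uniform norm.

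We show that continuity requires no smoothness. The results are the following.

\begin{itemize}
\item For arbitrary linearly independent $h_1,\dots,h_d\in L^2[0,1]$ there is a transformation into a Wiener process which is {\it bounded in the uniform norm} and serves for all estimators. The norm of $L[y]$ is equivalent to the uniform distance from $y$ to the span of the primitives of the $h_i$ (Theorem \ref{T1}(a)).
\item The kernel $h(s)g(r)$ in \eqref{U1} can be replaced by any square integrable kernel, of finite or infinite rank. No continuity or positivity is assumed and no information is lost (Theorem \ref{T1}(b)).
\item This is sharp in the scale of Schatten classes. Singular values of order $j^{-1/2}\ln j$ can already exclude every bounded transformation (Theorem \ref{T4}).
\item The resulting tests are ADF for every noise which converges weakly to a Wiener process (Theorem \ref{T3}). This form of robustness was advocated by M\"uller \cite{Mu}.
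\end{itemize}

Measurable linear transformations exist in these situations by Hilbert space geometry. The new assertion is their continuity. It follows from a continuous form of the Feldman--H\'ajek theorem, valid in every separable Banach space (Theorem \ref{T2}), which we have not met in the literature. Unlike the transformations of \cite{Kh81,BA}, ours uses the whole path at each time, and it is given by a convergent iteration rather than a closed formula.

Several ingredients are borrowed. Lemma \ref{split} adapts the minimax argument behind Pietsch's factorization and the square summability of the eigenvalues of nuclear operators, due to Grothendieck and Pietsch (see \cite{Pi}). It also uses triangular truncation, as in Gohberg and Krein \cite{GK}. The use of reflections in Lemma \ref{kill} comes from \cite{Kh16}.

We take $[0,1]$ as the time interval. The uniform norm is $\|\cdot\|$, and $\BB$ is the space of continuous functions vanishing at $0$. Its subspace $\HH$ consists of the absolutely continuous functions with square integrable derivative, with $\langle x,y\rangle=\int_0^1x'y'\,\dd t$ and norm $|\cdot|$. Euclidean norms are also written $|\cdot|$. We put $(x,y)=\int_0^1xy\,\dd t$ and $\|x\|_{L^2}=(x,x)^{1/2}$. Note that $\|x\|_{L^2}\le\|x\|\le|x|$.

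\section{Minimum distance estimator}

Let $\Theta\subset\RR^d$ be open. The null hypothesis for the observed continuous path $X$ is
\begin{equation}\label{model}
\mathcal H_0:\qquad X_t=x_0+\int_0^tS(\vartheta,s,X_s)\,\dd s+\varepsilon Z^\varepsilon_t\quad\mbox{for some }\vartheta\in\Theta .
\end{equation}
The only assumption on the noise is that $Z^\varepsilon\Longrightarrow W$ in $\BB$ as $\varepsilon\to0$. The diffusion model is the case $Z^\varepsilon=W$. We use the following regularity condition.

\medskip\noindent
$\mathcal R$. {\it The function $S$ is measurable and has a derivative $S'$ in $x$ bounded in absolute value by a constant $\ell$. The map $(\vartheta,y)\mapsto S(\vartheta,\cdot,y(\cdot))$ from $\Theta\times C[0,1]$ to $L^2[0,1]$ is continuously Fr\'echet differentiable.}
\medskip

A dot denotes the derivative in $\vartheta$. Condition $\mathcal R$ follows from the regularity condition of \cite{BA}. It does not require $S>0$, and it holds for $S=-x+\vartheta h(t)$ with any $h\in L^2[0,1]$.

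Let $x(\vartheta)$ be the solution of \eqref{model} with $\varepsilon=0$, and put
$$
\Gamma_\vartheta z(t)=z(t)-\int_0^tS'(\vartheta,s,x_s(\vartheta))z(s)\,\dd s,\qquad
H(\vartheta)(t)=\int_0^t\dot S(\vartheta,s,x_s(\vartheta))\,\dd s .
$$
The Volterra operator $\Gamma_\vartheta$ satisfies $\|\Gamma_\vartheta\|\le1+\ell$ and $\|\Gamma_\vartheta^{-1}\|\le e^\ell$. By the implicit function theorem, $\vartheta\mapsto x(\vartheta)\in C[0,1]$ is continuously differentiable and
\begin{equation}\label{xdot}
\Gamma_\vartheta\,\dot x(\vartheta)=H(\vartheta).
\end{equation}
Moreover $\Gamma_\vartheta$ is continuous in $\vartheta$ in operator norm, and $H(\vartheta)$ is continuous in $\HH^d$. We also need the usual identifiability condition.

\medskip\noindent
$\mathcal I$. {\it For every $\vartheta\in\Theta$ the components of $H(\vartheta)$ are linearly independent, and $\inf_{|\theta-\vartheta|\ge\nu}\|x(\theta)-x(\vartheta)\|_{L^2}>0$ for all $\nu>0$.}
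\medskip

The MDE $\vartheta^*_\varepsilon$ is a measurable minimizer of $\|X-x(\theta)\|_{L^2}$ over $\theta\in\Theta$. If the minimum is not attained, we give $\vartheta^*_\varepsilon$ a fixed value and our tests reject $\mathcal H_0$. The next lemma is standard; compare \cite[Chapter 7]{Kut94}.

\begin{Lem}\label{mde}
Under $\mathcal H_0$, $\mathcal R$ and $\mathcal I$, the minimum is attained with probability tending to one. Both $\varepsilon^{-1}\|X-x(\vartheta)\|$ and $\xi_\varepsilon=\varepsilon^{-1}(\vartheta^*_\varepsilon-\vartheta)$ are bounded in probability.
\end{Lem}

\begin{pf}
Gronwall's inequality gives $\|X-x(\vartheta)\|\le\varepsilon e^\ell\|Z^\varepsilon\|$. By \eqref{xdot} the components of $\dot x(\vartheta)$ are linearly independent. Hence $\|x(\theta)-x(\vartheta)\|_{L^2}\ge\kappa|\theta-\vartheta|$, with $\kappa>0$, on a small closed ball around $\vartheta$. Outside the ball this distance is at least some $\gamma>0$. If $\|X-x(\vartheta)\|<\gamma/2$, minimizers exist and all lie in the ball. The triangle inequality then gives $\kappa|\vartheta^*_\varepsilon-\vartheta|\le2\|X-x(\vartheta)\|$.
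\end{pf}

\section{Basic statistic}

We start from the process
$$
U_\varepsilon=\varepsilon^{-1}\,\Gamma_{\vartheta^*_\varepsilon}\bigl(X-x(\vartheta^*_\varepsilon)\bigr).
$$
It is the statistic of \cite{BA}, except that $S'$ is evaluated along the fitted curve instead of the observed one.

\begin{Lem}\label{basic}
Under $\mathcal H_0$, $\mathcal R$ and $\mathcal I$ we have, in the uniform norm,
\begin{equation}\label{exp}
U_\varepsilon=Z^\varepsilon-\xi_\varepsilon^\top H(\vartheta)+o_{\Pb}(1)
=Z^\varepsilon-\xi_\varepsilon^\top H(\vartheta^*_\varepsilon)+o_{\Pb}(1).
\end{equation}
\end{Lem}

\begin{pf}
Condition $\mathcal R$ and \eqref{xdot} give
\begin{align*}
\Gamma_\vartheta\bigl(X-x(\vartheta)\bigr)&=\varepsilon Z^\varepsilon+o(\|X-x(\vartheta)\|),\\
\Gamma_\vartheta\bigl(x(\vartheta^*_\varepsilon)-x(\vartheta)\bigr)&=\varepsilon\,\xi_\varepsilon^\top H(\vartheta)+o(|\vartheta^*_\varepsilon-\vartheta|).
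\end{align*}
Subtract these relations and use Lemma \ref{mde} together with the continuity of $\Gamma_\vartheta$ and $H(\vartheta)$.
\end{pf}

For the model of \cite{BA}, this expansion leads to the limit \eqref{U1}. We shall not need the limit of $\xi_\varepsilon$.

\section{Linear transformation}

For $M\ge1$ let $\mathcal K_{d,M}$ be the set of all $H=(H_1,\dots,H_d)\in\HH^d$ such that
$$
\max_i|H_i|\le M,\qquad \Bigl\|\sum_ia_iH_i\Bigr\|\ge\frac{|a|}{M}\quad\mbox{for all }a\in\RR^d .
$$
Every linearly independent $d$-tuple has a neighborhood in $\HH^d$ contained in one of these sets. The definition imposes no smoothness on the functions $h_i=H_i'$. Our principal result is the following.

\begin{theorem}\label{T1}
{\rm(a)} Let $H_1,\dots,H_d\in\HH$ be linearly independent, with span $E$. There is a bounded linear operator $L_H$ from $\BB$ onto $\BB$ such that, for every random vector $\xi$,
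$$
L_H\bigl[W-\xi^\top H\bigr]=L_H[W]\quad\mbox{is a Wiener process},
$$
and, with distances taken in the uniform norm,
\begin{equation}\label{bilip}
c^{-1}\dist(y,E)\le\|L_H[y]\|\le c\,\dist(y,E),\qquad y\in\BB .
\end{equation}
For $H\in\mathcal K_{d,M}$ the constant $c$ depends only on $d$ and $M$. The map $(H,y)\mapsto L_H[y]\in\BB$ is continuous for the norm of $\HH^d\times\BB$.

{\rm(b)} Let $k\in L^2([0,1]^2)$ and
\begin{equation}\label{Uk}
U(t)=W(t)-\int_0^t\int_0^1k(s,r)\,\dd W(r)\,\dd s .
\end{equation}
There is a bounded linear operator $L$ from $\BB$ onto $\BB$ such that $L[U]$ is a Wiener process generating the same completed $\sigma$-field as $U$. If $1$ is not an eigenvalue of the kernel $k$, then $L$ has a bounded inverse.
\end{theorem}

The first half of the proof does not use the particular form of the spaces. In Theorem \ref{T2} and Steps 1--3, $\BB$ is any real separable Banach space, $W$ is a centered Gaussian element of $\BB$ with full support, and $\HH$ is its Cameron--Martin space. Thus $\HH$ is continuously and densely embedded in $\BB$. We identify a functional $f\in\BB^*$, whose dual norm is $\|f\|_*$, with the element of $\HH$ satisfying $f(x)=\langle f,x\rangle$ for $x\in\HH$. Then $\BB^*$ is dense in $\HH$.

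Call an operator $A$ {\it admissible} if it is bounded on $\BB$ and restricts to a bounded operator on $\HH$. We write $\|A\|$ for its norm on $\BB$. The symbols $|A|$, $|A|_2$ and $A^*$ denote its norm, Hilbert--Schmidt norm and adjoint on $\HH$.

A centered Gaussian element $V$ of $\BB$ {\it has covariance} $C$, where $C$ is a bounded symmetric operator on $\HH$, if $\Ex f(V)^2=\langle Cf,f\rangle$ for all $f\in\BB^*$. The covariance determines the law, and $W$ has covariance $I$. If $A$ is admissible, then $f\circ A$ is identified with $A^*f$, so $AV$ has covariance $ACA^*$. By the Feldman--H\'ajek theorem \cite[Chapter 6]{Bo}, the laws of $V$ and $W$ are equivalent if and only if $V$ has an invertible covariance $I+D$ with $|D|_2<\infty$.

\begin{theorem}\label{T2}
Let $D$ be a symmetric Hilbert--Schmidt operator on $\HH$ with $I+D\ge aI$, where $0<a\le1$. There is an admissible operator $R=R(D)$, with admissible inverse, such that
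$$
R(I+D)R^*=I,\qquad \max\bigl(\|R\|,\|R^{-1}\|\bigr)\le\exp\bigl(3|D|_2/a\bigr).
$$
The map $D\mapsto R(D)$ is continuous from $|\cdot|_2$ to $|\cdot|$. In particular, every centered Gaussian law equivalent to the law of $W$ is carried onto it by a linear homeomorphism of $\BB$.
\end{theorem}

The bound is the same for all Banach spaces. We prove the two theorems in six steps.

\medskip
\textbf{\textit{Step 1:}} For $R=I-N$, the linearization of $R(I+D)R^*=I$ is $N+N^*=D$. The solution $N=D/2$ need not be bounded on $\BB$. The freedom to add an antisymmetric operator is enough to correct this.

\begin{Lem}\label{split}
For every symmetric Hilbert--Schmidt operator $D$ there is an admissible $N$ such that
$$
N+N^*=D,\qquad |N|_2\le|D|_2/\sqrt2,\qquad\|N\|\le|D|_2/\sqrt2 .
$$
\end{Lem}

\begin{pf}
Put $\delta=|D|_2/\sqrt2$. The set $\mathcal N=\{N:\ N+N^*=D,\ |N|_2\le\delta\}$ is non-empty, convex and weakly compact in the Hilbert space of Hilbert--Schmidt operators.

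Fix $x_1,\dots,x_n\in\HH$ with $\|x_i\|\le1$ and $f_1,\dots,f_n\in\BB^*$ with $\|f_i\|_*\le1$. We first show that for every probability vector $p$ there is $N\in\mathcal N$ such that
\begin{equation}\label{avg}
\sum_ip_i\langle f_i,Nx_i\rangle\le\delta .
\end{equation}
The operator $Q=\sum_ip_i\langle f_i,\cdot\rangle f_i$ is non-negative and of finite rank. Take an orthonormal basis $(v_j)$ of $\HH$ with $Qv_j=q_jv_j$, and let $D_{jk}=\langle v_j,Dv_k\rangle$. Define $N$ by
$$
N_{jk}=\langle v_j,Nv_k\rangle=
\begin{cases}
D_{jk},&q_j<q_k,\\
D_{jk}/2,&q_j=q_k,\\
0,&q_j>q_k .
\end{cases}
$$
Since $D$ is symmetric, $N\in\mathcal N$. The left side of \eqref{avg} equals $\sum_{j,k}N_{jk}m_{jk}$, where
$$
m_{jk}=\sum_ip_i\langle f_i,v_j\rangle\langle x_i,v_k\rangle .
$$
The vectors $\bigl(\sqrt{p_i}\,\langle f_i,v_j\rangle\bigr)_{i\le n}\in\RR^n$, indexed by $j$, are orthogonal and have squared lengths $q_j$. Thus $m_{jk}=0$ when $q_j=0$, and Bessel's inequality gives
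$$
\sum_{j:\,q_j>0}\frac{m_{jk}^2}{q_j}\le\sum_ip_i\langle x_i,v_k\rangle^2 .
$$
Multiplying by $q_k$ and summing over $k$, we get
$$
\sum_{j,k:\,q_j\le q_k}m_{jk}^2\le\sum_ip_i\langle Qx_i,x_i\rangle=\sum_{i,l}p_ip_l\,f_l(x_i)^2\le1 .
$$
The Cauchy--Schwarz inequality now yields \eqref{avg}.

It follows that the compact convex set $\{(\langle f_i,Nx_i\rangle)_{i\le n}:N\in\mathcal N\}$ meets $(-\infty,\delta]^n$. Otherwise a linear form would separate the two sets strictly. Being bounded above on the second set, it would have non-negative coefficients, and after normalization it would contradict \eqref{avg}.

Hence the weakly closed sets $\{N\in\mathcal N:\langle f,Nx\rangle\le\delta\}$, where $x\in\HH$, $\|x\|\le1$ and $\|f\|_*\le1$, have the finite intersection property. A common element satisfies $\|Nx\|\le\delta\|x\|$ on $\HH$, and it extends to $\BB$ by density.
\end{pf}

\textbf{\textit{Step 2:}} We choose the solution continuously in $D$. For a Hilbert--Schmidt operator $N$ put
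$$
\Phi(N)=|N|_2^2+\|N\|^2,
$$
where $\|N\|=\infty$ if $N$ has no bounded extension to $\BB$. Since $\|N\|$ is a supremum of weakly continuous linear forms, $\Phi$ is weakly lower semicontinuous. It is also coercive, and strictly convex where finite. By Lemma \ref{split}, it has a unique minimizer $N(D)$ under the constraint $N+N^*=D$, and
\begin{equation}\label{ND}
\max\bigl(|N(D)|_2,\|N(D)\|\bigr)\le\phi(D):=\Phi(N(D))^{1/2}\le|D|_2 .
\end{equation}
The function $\phi$ is a seminorm, so it is continuous by \eqref{ND}. The parallelogram identity for $|\cdot|_2$ and the convexity of $\|\cdot\|^2$ give
$$
\frac14|N(D)-N(\tilde D)|_2^2\le\frac{\phi(D)^2+\phi(\tilde D)^2}{2}-\phi\Bigl(\frac{D+\tilde D}{2}\Bigr)^2 .
$$
Therefore $D\mapsto N(D)$ is continuous in the Hilbert--Schmidt norm.

\medskip
\textbf{\textit{Step 3:}} We prove Theorem \ref{T2} by Newton's method. Suppose first that $|D|_2\le1/8$, and set
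$$
D_0=D,\qquad N_n=N(D_n),\qquad I+D_{n+1}=(I-N_n)(I+D_n)(I-N_n)^* .
$$
The linear terms cancel, which leaves
$$
D_{n+1}=N_nN_n^*-N_nD_n-D_nN_n^*+N_nD_nN_n^* .
$$
By \eqref{ND} and induction, $|D_{n+1}|_2\le4|D_n|_2^2\le|D_n|_2/2$. Thus $\|N_n\|$ and $|N_n|$ are at most $2^{-n}|D|_2$. The products $(I-N_n)\cdots(I-N_0)$ and their inverses converge in both operator norms, uniformly in $D$. The limit $T(D)$ is continuous in $D$ for the norm $|\cdot|$, and $T(0)=I$. It satisfies
\begin{equation}\label{local}
T(D)(I+D)T(D)^*=I,\qquad
\|T(D)^{\pm1}\|\le\prod_{n\ge0}\frac1{1-2^{-n}|D|_2}\le e^{3|D|_2}.
\end{equation}

For general $D$ we may take for $a$ the largest number in $(0,1]$ such that $I+D\ge aI$. This number is continuous in $D$. Put $t_j=\min\{1,\ j/(1+8|D|_2/a)\}$ and
$$
R_0=I,\qquad R_{j+1}=T\bigl((t_{j+1}-t_j)R_jDR_j^*\bigr)R_j .
$$
Suppose that $R_j(I+t_jD)R_j^*=I$, which is true for $j=0$. Since $I+t_jD\ge aI$, we have $|R_j|^2\le1/a$. The argument of $T$ therefore has Hilbert--Schmidt norm at most
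$$
(t_{j+1}-t_j)|D|_2/a\le1/8 .
$$
So $R_{j+1}$ is well defined, and \eqref{local} gives $R_{j+1}(I+t_{j+1}D)R_{j+1}^*=I$.

The sequence is constant once $t_j=1$, and we define $R(D)$ as its final value. The number of steps is locally bounded in $D$, so $R(D)$ is continuous. Multiplication of the bounds \eqref{local} gives $\|R(D)^{\pm1}\|\le\exp(3|D|_2/a)$. Theorem \ref{T2} is proved.

\medskip
\textbf{\textit{Step 4:}} We return to the Wiener process and the uniform norm. We need a bounded operator which removes one dimension and preserves Wiener measure.

Let $e_0(t)=t$. For $j\ge1$ let $e_j$ be the symmetric tent function on $[2^{-j},2^{1-j}]$ of height $2^{-j/2-1}$. These functions are orthonormal in $\HH$. The coefficients $c_j(y)=\langle e_j,y\rangle$ extend to $\BB$ by
$$
c_0(y)=y(1),\qquad c_j(y)=2^{j/2}\bigl[2y(3\cdot2^{-j-1})-y(2^{-j})-y(2^{1-j})\bigr].
$$
With $c_{-1}=0$, define
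$$
\Sigma y=y+\sum_{j\ge0}\bigl(c_{j+1}(y)-c_j(y)\bigr)e_j,\qquad
\Sigma^*y=y+\sum_{j\ge0}\bigl(c_{j-1}(y)-c_j(y)\bigr)e_j .
$$
In each series, the uniform norm of the $j$th term is at most an absolute constant times $\sup\{|y(t)|:t\le\min(1,2^{2-j})\}$, which tends to zero. The tents do not overlap. Hence the series converge uniformly and both operators are bounded on $\BB$.

On $\HH$ we have $\Sigma e_0=0$, $\Sigma e_{j+1}=e_j$ and $\Sigma^*e_j=e_{j+1}$. Both operators fix the orthogonal complement of the $e_j$. They are therefore admissible and adjoint to each other, and
$$
\Sigma\Sigma^*y=y,\qquad\Sigma^*\Sigma y=y-y(1)e_0 .
$$
By density these identities hold on $\BB$. In particular the kernel of $\Sigma$ in $\BB$ is $\RR e_0$.

\begin{Lem}\label{kill}
For each linearly independent $H\in\HH^d$ there are admissible operators $A_H$ and $\tilde A_H$ with the following properties.
\begin{enumerate}
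\item[\rm(i)] $A_H\tilde A_H=I$, and the kernel of $A_H$ in $\BB$ is the span $E$ of $H$.
\item[\rm(ii)] $A_H-\Sigma^d$ has finite rank and is continuous in $H$ for the norm $|\cdot|_2$.
\item[\rm(iii)] $\|A_H\|$, $\|\tilde A_H\|$, $|\tilde A_H|$ and $|A_H-\Sigma^d|_2$ are bounded on each $\mathcal K_{d,M}$.
\end{enumerate}
\end{Lem}

\begin{pf}
Note first that (i) implies $y-\tilde A_HA_Hy\in E$, and hence
\begin{equation}\label{Adist}
\|\tilde A_H\|^{-1}\dist(y,E)\le\|A_Hy\|\le\|A_H\|\dist(y,E).
\end{equation}

Let $d=1$. For non-zero $v\in\HH$ put $\bar v=v/\|v\|_{L^2}$ and
$$
\rho_vy=y-2\,\frac{(v,y)}{(v,v)}\,v .
$$
This reflection involves an ordinary integral only, so it is admissible. We have $\rho_v^2=I$, and both $\|\rho_v-I\|$ and $|\rho_v-I|_2$ are at most $2|v|^2/(v,v)$. Set
$$
u=\bar H+\overline{\Sigma^*H},\qquad v=\overline{\Sigma^*H}+\bar e_0 .
$$
Since $(\Sigma^*H)(1)=0$, we have $v\ne0$. If $u=0$, then $\Sigma^*H=-\lambda H$ for some $\lambda>0$. This gives $c_{j-1}(H)=-\lambda c_j(H)$ for all $j\ge0$, so every $c_j(H)$ vanishes. But then $\Sigma^*H=H$, a contradiction. Thus $u\ne0$.

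The reflection $\rho_u$ sends $\bar H$ to $-\overline{\Sigma^*H}$, and $\rho_v$ sends the latter to $\bar e_0$. Therefore
$$
A_H=\Sigma\rho_v\rho_u,\qquad\tilde A_H=\rho_u\rho_v\Sigma^*
$$
satisfy (i) and (ii).

The set $\mathcal K_{1,M}$ is compact in $\BB$, by the Arzel\`a--Ascoli theorem and the weak compactness of balls of $\HH$. On this set the $L^2$ norms of $H$, $\Sigma^*H$, $u$ and $v$ are positive, and they are continuous for the uniform norm. They are consequently bounded away from zero. It follows that $|u|$ and $|v|$ are bounded, and we obtain (iii).

For $d>1$ put $H^\circ=(A_{H_1}H_2,\dots,A_{H_1}H_d)$. This tuple is linearly independent and depends continuously on $H$. If $H\in\mathcal K_{d,M}$, then the case $d=1$ and \eqref{Adist} show that $H^\circ\in\mathcal K_{d-1,M'}$, where $M'$ depends only on $M$. Define
$$
A_H=A_{H^\circ}A_{H_1},\qquad\tilde A_H=\tilde A_{H_1}\tilde A_{H^\circ}.
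$$
Since $A_H-\Sigma^d=(A_{H^\circ}-\Sigma^{d-1})A_{H_1}+\Sigma^{d-1}(A_{H_1}-\Sigma)$, all three properties follow by induction.
\end{pf}

\textbf{\textit{Step 5:}} We prove Theorem \ref{T1}(a). Let $F=A_H-\Sigma^d$. The operator
$$
D_H=A_HA_H^*-I=F(\Sigma^*)^d+\Sigma^dF^*+FF^*
$$
is Hilbert--Schmidt. In the norm $|\cdot|_2$ it is continuous in $H$ and bounded on $\mathcal K_{d,M}$. From $\tilde A_H^*A_H^*=I$ we get $I+D_H\ge|\tilde A_H|^{-2}I$. By Theorem \ref{T2} we can define
$$
L_H=R(D_H)\,A_H .
$$
Then $L_HL_H^*=I$, so $L_H[W]$ is a Wiener process. The operator $L_H$ is onto and has kernel $E$. Inequality \eqref{bilip}, with $c=c(d,M)$, follows from \eqref{Adist}, Lemma \ref{kill}(iii) and the bound in Theorem \ref{T2}.

Finally, $L_H$ is continuous in $H$ for the norm $|\cdot|$, so $H\mapsto L_H[x]\in\BB$ is continuous for each $x\in\HH$. Since $\HH$ is dense in $\BB$ and $\|L_H\|$ is locally bounded, $(H,y)\mapsto L_H[y]$ is jointly continuous.

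\medskip
\textbf{\textit{Step 6:}} We prove Theorem \ref{T1}(b). Let $K$ be the Hilbert--Schmidt operator on $\HH$ given by $(Kx)'(s)=\int_0^1k(s,r)x'(r)\,\dd r$, and write $\mathcal W(x)=\int_0^1x'\,\dd W$. By the stochastic Fubini theorem,
$$
f(U)=\mathcal W\bigl((I-K)^*f\bigr),\qquad f\in\BB^* .
$$
So $U$ has covariance $C=(I-K)(I-K)^*$, and $C-I$ is Hilbert--Schmidt. The space $E=\ker C=\ker(I-K)^*$ is finite-dimensional. By the Fredholm alternative, it is trivial when $1$ is not an eigenvalue of $K$.

Let $\Pi$ be the orthogonal projection of $\HH$ onto $E$. The operator $C+\Pi$ is non-negative and injective, and it differs from $I$ by a Hilbert--Schmidt operator. Hence $C+\Pi\ge aI$ for some $a>0$, and $R=R(C+\Pi-I)$ is defined.

If $E=\{0\}$, take $L=R$. Otherwise choose a basis $H$ of $RE$ and take $L=L_HR$. In the latter case $L\Pi=0$, so
$$
LCL^*=L(C+\Pi)L^*=L_HL_H^*=I .
$$
In both cases $L$ is onto, its kernel is $E$, and $L[U]$ is a Wiener process.

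We have $f(L[U])=\mathcal W((I-K)^*L^*f)$. The set $L^*\BB^*$ is dense in $E^\perp$, and $(I-K)^*$ vanishes on $E$. Thus the variables $f(L[U])$ and the variables $f(U)$ have the same closed linear span in $L^2(\Pb)$. They generate the same completed $\sigma$-field, and Theorem \ref{T1} is proved. \hfill$\square$

\section{Test}

The transformation is defined on every continuous path, so the estimator can be substituted into it directly. Put
$$
w_\varepsilon=L_{H(\vartheta^*_\varepsilon)}[U_\varepsilon],\qquad\Delta_\varepsilon=\int_0^1w_\varepsilon(t)^2\,\dd t .
$$
For $\alpha\in(0,1)$ define $c_\alpha$ and $d_\alpha$ by
$$
\Pb\Bigl(\int_0^1W(t)^2\,\dd t>c_\alpha\Bigr)=\Pb\bigl(\|W\|>d_\alpha\bigr)=\alpha .
$$

\begin{theorem}\label{T3}
Let conditions $\mathcal R$ and $\mathcal I$ hold.

{\rm(a)} Under $\mathcal H_0$ we have $w_\varepsilon\Longrightarrow W$ in $\BB$. The tests
$$
\psi_\varepsilon=\1_{\{\Delta_\varepsilon>c_\alpha\}},\qquad\tilde\psi_\varepsilon=\1_{\{\|w_\varepsilon\|>d_\alpha\}}
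$$
are ADF and have asymptotic size $\alpha$. This remains true if the MDE is replaced by any estimator with error $O_{\Pb}(\varepsilon)$.

{\rm(b)} For every compact $\mathbb K\subset\Theta$ there is a constant $c$ with the following property. For all $\varepsilon>0$ and every continuous path $X$ starting at $x_0$ whose MDE exists and lies in $\mathbb K$,
\begin{equation}\label{power}
c^{-1}\|X-x(\vartheta^*_\varepsilon)\|\le\varepsilon\|w_\varepsilon\|\le c\,\|X-x(\vartheta^*_\varepsilon)\| .
\end{equation}
In particular, $\tilde\psi_\varepsilon$ is consistent against all alternatives, fixed or depending on $\varepsilon$, under which $\Pb(\vartheta^*_\varepsilon\in\mathbb K)\to1$ and $\varepsilon^{-1}\inf_\theta\|X-x(\theta)\|\to\infty$ in probability.
\end{theorem}

\begin{pf}
(a) The operator $L_{H(\vartheta^*_\varepsilon)}$ annihilates the components of $H(\vartheta^*_\varepsilon)$, and its norm is bounded in probability. By \eqref{exp},
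$$
w_\varepsilon=L_{H(\vartheta^*_\varepsilon)}[Z^\varepsilon]+o_{\Pb}(1).
$$
We have $(\vartheta^*_\varepsilon,Z^\varepsilon)\Longrightarrow(\vartheta,W)$. Theorem \ref{T1}(a) and the continuous mapping theorem give $w_\varepsilon\Longrightarrow L_{H(\vartheta)}[W]$, which is a Wiener process. Both limit statistics have continuous laws, so the sizes converge to $\alpha$. Here and in Lemma \ref{basic}, the only property of the estimator that we used is $\xi_\varepsilon=O_{\Pb}(1)$.

(b) The tuples $H(\theta)$, $\theta\in\mathbb K$, lie in a single set $\mathcal K_{d,M}$. The upper bound therefore follows from \eqref{bilip}.

For the lower bound write $\theta=\vartheta^*_\varepsilon$ and $z=X-x(\theta)$. Let $P_\theta$ be the $L^2$-orthogonal projection onto the span of the components of $\dot x(\theta)$. Its norm on $\BB$ is bounded over $\mathbb K$. Since $\theta$ is a minimizer in the open set $\Theta$, we have $P_\theta z=0$. Hence $z=(I-P_\theta)(z-b^\top\dot x(\theta))$ for every $b\in\RR^d$. By \eqref{xdot},
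$$
\|z\|\le(1+\|P_\theta\|)\,e^\ell\,\|\Gamma_\theta z-b^\top H(\theta)\| .
$$
Take the infimum over $b$ and apply \eqref{bilip}.
\end{pf}

\textbf{Remark 1.} Recording errors are covered by the theorem. Suppose that we observe $X+\varepsilon r_\varepsilon$, where $r_\varepsilon\in\BB$ may depend on $X$ in any way and $\|r_\varepsilon\|\to0$ in probability. This path satisfies \eqref{model} with a noise differing from $Z^\varepsilon$ by at most $(1+\ell)\|r_\varepsilon\|$. The asymptotic size is thus unchanged.

\medskip
\textbf{Remark 2.} The same argument treats the i.i.d. problem raised in \cite{BA}. Suppose that the estimator is consistent and that the polygonal version of the estimated uniform empirical process has the usual expansion $B_n-\xi_n^\top H(\vartheta)+o_{\Pb}(1)$ in $\BB$. Here $\xi_n=O_{\Pb}(1)$ and $B_n$ converges weakly to the Brownian bridge $W-W(1)e_0$. Suppose also that $H(\vartheta)$ is continuous in $\HH^d$ and that $e_0,H_1(\vartheta),\dots,H_d(\vartheta)$ are linearly independent. The operator built from these $d+1$ functions at the estimated parameter then gives a Wiener limit on the whole of $[0,1]$.

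\section{The case of MLE}

We compare our transformation with the earlier ones. Take $S=\vartheta h(t)$, $\Theta=\RR$ and $x_0=0$. Let $h$ be continuous and positive, with $\int_0^1h^2\,\dd t=1$ and with infinite variation on $[1/2,3/4]$. The MLE of the diffusion model is $\int_0^1h\,\dd X$, and its normalized residual is \eqref{U1} with $g=h$. The assumptions of \cite[Theorem 1]{BA} hold. As shown in Section 6 of that paper, its transformation reduces to that of \cite{Kh81}:
$$
L^0[y](t)=y(t)+\int_0^t\frac{h(s)}{J(s)}\int_0^sh\,\dd y\;\dd s,\qquad J(s)=\int_s^1h(r)^2\,\dd r .
$$

Because the variation of $h$ is infinite, there are smooth functions $r_\varepsilon$, supported in $(1/2,3/4)$, such that
$$
\|r_\varepsilon\|\to0,\qquad b_\varepsilon=\int_0^1h\,\dd r_\varepsilon\to\infty .
$$
The first convergence can be made as fast as we wish. For $Z^\varepsilon=W+r_\varepsilon$, the normalized residual of the MLE is $U+r_\varepsilon-b_\varepsilon H$, where $H(t)=\int_0^th\,\dd s$. For $t\le1/2$ its transform equals
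$$
L^0[U](t)-b_\varepsilon\int_0^t\frac{h(s)}{J(s)}\,\dd s .
$$
The Cram\'er--von Mises and Kolmogorov--Smirnov tests based on $L^0$ therefore reject $\mathcal H_0$ with probability tending to one. The tests of Theorem \ref{T3} keep the asymptotic size $\alpha$.

In this model, passing to the MLE residual and then applying the unitary transformation of \cite{Kh16,CKL} is a finite rank perturbation of the identity which annihilates $H$. The next statement shows that no map of this kind can replace $L_H$. Its variance condition holds when $AW$ is a Wiener process, a Brownian bridge or any other orthogonally projected Wiener process.

\begin{Prop}
Let $A$ be a bounded operator on $\BB$ such that $A-I$ has finite rank and $\Ex f(AW)^2\le\Ex f(W)^2$ for all $f\in\BB^*$. If $H\in\HH$ and $AH=0$, then $H'$ coincides almost everywhere with a function of bounded variation.
\end{Prop}

\begin{pf}
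Write $Ay=y+\sum_{i\le n}f_i(y)y_i$ with $f_i\in\BB^*$. Let $x\in\HH$ be orthogonal to all the $f_i$. Then $A(x+sH)=x$ for every real $s$, so
$$
\langle f,x\rangle=\langle f\circ A,x+sH\rangle\le|f|\,|x+sH|,\qquad f\in\BB^* .
$$
Thus $|x|\le|x+sH|$ for all $s$, which means $x\perp H$. Hence $H$ lies in the span of the $f_i$.

Every $f\in\BB^*$ is given by a signed measure $\mu$ on $(0,1]$ of total variation $\|f\|_*$. As an element of $\HH$ it has derivative
\begin{equation}\label{BV}
f'(t)=\mu((t,1]),
\end{equation}
which has bounded variation.
\end{pf}

\section{The case of kernels which are not square integrable}

In Theorem \ref{T1}(b) the singular values of the kernel are square summable. The exponent $2$ cannot be replaced by any $p>2$, even if the transformation is allowed to lose information.

\begin{theorem}\label{T4}
There are an orthonormal system $(h_j)$ in $L^2[0,1]$ and numbers $\lambda_j=O(j^{-1/2}\ln j)$, with $|\lambda_j|\le1/2$, such that
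$$
U(t)=W(t)-\sum_j\lambda_j\int_0^1h_j(r)\,\dd W(r)\int_0^th_j(s)\,\dd s
$$
has a continuous version, but $L[U]$ is not a Wiener process for any bounded linear operator $L$ on $\BB$.
\end{theorem}

\begin{pf}
We choose the covariance at random.

\textbf{\textit{Step 1:}} For $m\ge1$ let $\HH_m\subset\HH$ be the $2^m$-dimensional space of piecewise linear functions with knots $i2^{-m}$, and let $P_m$ be the orthogonal projection onto it. Let $G_m$ be a standard Gaussian vector in the space of symmetric operators on $\HH_m$, equipped with the Hilbert--Schmidt norm. Extend $G_m$ by zero to $\HH_m^\perp$, and take the $G_m$ independent. In any orthonormal basis of $\HH_m$, the entries of $G_m$ above the diagonal are independent with variance $1/2$. For a unit vector $x\in\HH_m$, the variable $\langle G_mx,x\rangle$ is standard normal.

The unit sphere of $\HH_m$ has a $1/4$-net of at most $9^{2^m}$ points, and $|G_m|$ is at most twice the maximum of $|\langle G_mx,x\rangle|$ over this net. Hence
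$$
\Pb\bigl(|G_m|>6\cdot2^{m/2}\bigr)\le2\,(9e^{-9/2})^{2^m}\le2\cdot10^{-2^m}.
$$
So the event $\Omega_0=\{|G_m|\le6\cdot2^{m/2}\mbox{ for all }m\}$ has positive probability. Choose $\beta>0$ with $6\beta\sum_mm2^{-m/2}=1/2$, and put
$$
\sigma_m=\beta m2^{-m},\qquad D=\sum_m\sigma_mG_m,\qquad C=I+D .
$$
By the Borel--Cantelli lemma the series converges in operator norm almost surely.

On $\Omega_0$ the operator $D$ is compact and $|D|\le1/2$. Let $\mu_j$ be its eigenvalues in order of decreasing modulus, and let $h_j$ be the derivatives of corresponding orthonormal eigenvectors. The sum of the terms with $2^m<j$ has rank less than $j$, so
$$
|\mu_j|\le\sum_{m:\,2^m\ge j}\sigma_m|G_m|=O(j^{-1/2}\ln j).
$$
Take $\lambda_j=1-\sqrt{1+\mu_j}$, so that $|\lambda_j|\le|\mu_j|$. The corresponding Gaussian process $U$ has increments of variance at most $\frac32|t-s|$. It has a continuous version, whose covariance is $C$.

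\textbf{\textit{Step 2:}} Fix a realization in $\Omega_0$, and suppose that $L[U]$ is a Wiener process with $\|L\|\le M$. We take $M$ and $n\ge4$ to be powers of two. The functionals
$$
f_i(y)=\sqrt n\,\bigl(L[y](i/n)-L[y]((i-1)/n)\bigr),\qquad i=1,\dots,n,
$$
satisfy $\|f_i\|_*\le2M\sqrt n$, and the variables $f_i(U)$ are independent standard normal. The operator $F:\RR^n\to\HH$ with columns $f_i$ therefore satisfies $F^*CF=I_n$. Since $\frac12I\le C\le\frac32I$, it belongs to the non-random set
$$
\mathcal F=\bigl\{F=(f_1,\dots,f_n):\ \max_i\|f_i\|_*\le2M\sqrt n,\ \ \tfrac12I_n\le F^*F\le2I_n\bigr\}.
$$
It is enough to prove that, for each fixed $M$, the outer probability of
$$
\Omega_{n,M}=\Omega_0\cap\{F^*CF=I_n\mbox{ for some }F\in\mathcal F\}
$$
tends to zero as $n\to\infty$. Indeed, $\bigcup_M\bigcap_n\Omega_{n,M}$ is then a null set, and any point of $\Omega_0$ outside it gives the required example.

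\textbf{\textit{Step 3:}} Fix $F\in\mathcal F$ and define $m$ by $2^m=32M^2n$. By \eqref{BV}, on each dyadic cell the function $f'$ differs from its mean by at most the variation of $\mu$ on that cell. Hence $|f-P_mf|^2\le2^{-m}\|f\|_*^2$, and
$$
\operatorname{tr}F^*(I-P_m)F\le n\cdot4M^2n\,2^{-m}=n/8 .
$$
At most $n/2$ eigenvalues of $F^*(I-P_m)F$ exceed $1/4$. Since $F^*F\ge I_n/2$, the operator $P_mF$ has $n/2$ singular values $s_i\ge1/2$. Let $a_i\in\RR^n$ and $u_i\in\HH_m$ be the corresponding right and left singular vectors. The variables
$$
a_l^\top F^*G_mFa_i=s_is_l\langle G_mu_i,u_l\rangle,\qquad1\le i<l\le n/2,
$$
are independent and normal, with variances at least $1/32$. Denote them by $\zeta_1,\dots,\zeta_q$, where $q=n(n-2)/8\ge n^2/16$.

Their densities are bounded by $4/\sqrt\pi$. For any numbers $b_j$ and any $\kappa>0$, Markov's inequality gives
$$
\Pb\Bigl(\sum_j(\zeta_j-b_j)^2\le\kappa q\Bigr)\le e^q\prod_j\Ex\,e^{-(\zeta_j-b_j)^2/\kappa}\le(4e\sqrt\kappa)^q .
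$$
Take $\sqrt\kappa=e^{-2}/4$ and condition on all $G_l$ with $l\ne m$. With $\gamma=e^{-2}/16$ we obtain
\begin{equation}\label{small}
\Pb\bigl(|F^*CF-I_n|_2\le\gamma\sigma_mn\bigr)\le e^{-n^2/16}.
\end{equation}

\textbf{\textit{Step 4:}} The monotone functions from $[0,1]$ to $[0,1]$ can be covered by at most $\exp(C_0/\eta)$ balls of radius $\eta$ in $L^2[0,1]$ \cite[Theorem 2.7.5]{VW}. Here and below $C_0,C_1,C_2$ are absolute constants. By \eqref{BV}, the set $\{\|f\|_*\le r\}$ can be covered by at most $\exp(C_1r/\eta)$ balls of radius $\eta$ in $\HH$.

Apply this to each column, with $r=2M\sqrt n$ and $\eta=\gamma\sigma_m\sqrt n/9$. Choose one element of $\mathcal F$ in every product of balls which meets $\mathcal F$. We get a non-random set $\mathcal F_0\subset\mathcal F$ such that
$$
\ln\operatorname{card}\mathcal F_0\le\frac{18C_1Mn}{\gamma\sigma_m}=\frac{C_2M^3n^2}{m}.
$$
For every $F\in\mathcal F$ there is $F_0\in\mathcal F_0$ with $|F-F_0|_2\le2\eta\sqrt n$. On $\Omega_0$ this implies
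$$
|F^*CF-F_0^*CF_0|_2\le(|F|+|F_0|)\,|C|\,|F-F_0|_2\le9\eta\sqrt n=\gamma\sigma_mn .
$$
By \eqref{small} and the union bound, the outer probability of $\Omega_{n,M}$ is at most
$$
\exp\Bigl\{n^2\Bigl(\frac{C_2M^3}{m}-\frac1{16}\Bigr)\Bigr\}.
$$
Since $m\to\infty$ as $n\to\infty$, this tends to zero.
\end{pf}

Theorems \ref{T1}(b) and \ref{T4} do not decide the borderline case of singular values of exact order $j^{-1/2}$.

\end{document}
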